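# Exact Distributed Estimation and the Disclosure of Individual Records

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed methods aim to reproduce a centralized estimator exactly while keeping subject-level data private. We study when a protocol that terminates can do both. The sites are independent, their records are continuously distributed, and a coordinator sees every message. Messages may be arbitrary randomized functions of the data, and the number of rounds is unrestricted. For analytic estimating equations in $p$ unknowns we prove a dichotomy. Near almost every data set with a nonsingular root, either the equation can be solved in at most $p$ rounds from summary statistics that work at every sample size, or every terminating exact protocol discloses a number of real degrees of freedom proportional to the smallest site size, at all sites but one. For the empirical likelihood ratio, and for logistic and Poisson regression, only a bounded number of degrees of freedom of the moment values or covariates stay hidden at those sites. For a scalar empirical likelihood multiplier, the individual moment values can be reconstructed, and a two-site version of this holds at finite precision. In contrast, from a good starting value, a nonterminating protocol converges to the exact estimator while revealing essentially only the local scores and their Jacobians at the solution.

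**Key words and phrases:** Data integration, data privacy, empirical likelihood, estimating equations, lossless algorithms.

## 1. Introduction

Institutions that cannot share records would still like the answer that a pooled analysis would give. For example, several hospitals may wish to fit one regression model to all of their patients. Least squares allows this, because each hospital can release a matrix of cross-products. For logistic regression with continuous covariates, or for empirical likelihood (EL; Owen (1988); Qin and Lawless (1994)), no such summary is available, and the usual remedy is to iterate.

Zhou, She and Song (2023) developed an iterative distributed EL method for unbalanced data. They emphasize two properties: their estimator equals the centralized one almost surely, and no subject-level data leave a site. The first property concerns the limit of their algorithm. The second describes the form of the messages, and does not say what can be deduced from them. We ask whether any protocol can combine exact equality with actual nondisclosure. We distinguish **(a)** protocols that terminate, possibly after a random number of rounds, from **(b)** protocols that reach the estimator only in the limit.

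The statistical literature on this question is mostly constructive. Lossless one-round algorithms exist for linear mixed models (Luo et al. (2022)) and for generalized linear models with categorical covariates (Wu et al. (2025)). Other methods iterate (Wu et al. (2012); Wang, Du and Sheng (2024)) or approximate the local likelihoods (Montagnani, Coolen and Jonker (2026)). The Darmois–Koopman–Pitman theorem (Koopman (1936)) describes when a whole likelihood has a summary of fixed dimension. It does not cover a conversation whose only purpose is to find one root.

The closest result that we know is due to Luo and Tsitsiklis (1991), building on Abelson (1980). They show that two processors need $n$ real messages to find a root of a sum of two polynomials with $n$ coefficients each, if the messages are deterministic and smooth. Without such regularity, counting messages says nothing, because one real number can encode a data set. Kushilevitz (1992) characterizes perfectly private two-party computation on finite domains, and Yu et al. (2026) study the leakage of exact nonlinear aggregation. Our message-by-message induction follows the general pattern of round elimination (Nisan and Wigderson (1993)).

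We allow arbitrary measurable randomized messages, and measure disclosure by the dimension of the set to which they confine a site's data. There are four results.

1. For analytic estimating equations, exact termination either reduces locally to at most $p$ rounds of ordinary summaries, or forces disclosure linear in the smallest site size (Theorem 1).
2. For the EL ratio and for logistic and Poisson regression, all sites but one lose all but a bounded number of the degrees of freedom in their continuous moment values or covariates (Theorem 2).
3. For a scalar equation, the transcript determines the whole local estimating function at those sites. For the EL multiplier and two sites, accuracy $\varepsilon$ with fewer than $c\log\log(1/\varepsilon)$ messages already permits approximate reconstruction (Theorem 3).
4. In scenario (b), given a good starting value, exactness is compatible with disclosing essentially a fixed number of summaries (Theorem 4).

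Section 2 treats general estimating equations, Section 3 treats EL and regression, and Section 4 gives the nonterminating protocol. Examples and a discussion follow in Sections 5 and 6. The conditions are listed in the Appendix, and complete proofs are in the Supplementary Material below.

## 2. Terminating Protocols in the General Setting

### 2.1. The centralized estimator

There are $K\ge2$ sites. Site $k$ holds $X_k=(W_{k1},\dots,W_{kn_k})$, with records $W_{ki}\in\mathbb R^q$. Write $X=(X_1,\dots,X_K)$, $n=\sum_kn_k$ and $n_{\min}=\min_kn_k$. Let $\mathbb P_n$ denote the average over all records. For an estimating function $\psi$ with values in $\mathbb R^p$, put

$$F_k(\theta)=n_k^{-1}\sum_{i=1}^{n_k}\psi(W_{ki},\theta).$$

The centralized estimator $\hat\theta\in\mathbb R^p$ solves

$$\mathbb P_n\psi(\cdot,\theta)=\sum_k\frac{n_k}{n}F_k(\theta)=0.\tag{2.1}$$

It is defined on an open set $\mathcal D$ of data sets. For EL, the unknown $\theta$ includes the Lagrange multiplier.

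### 2.2. Protocols and disclosure

The sites speak in cyclic order. A message takes values in a standard Borel space. It may be any measurable function of the sender's data, the sender's private random variables, public randomness and all earlier messages. This covers simultaneous messages and feedback from a coordinator.

The *transcript* $\tau$ consists of the public randomness and all messages. A protocol *terminates* if, almost surely, it stops after finitely many messages and returns a function of $\tau$. It is *exact* for a statistic if its output equals that statistic almost surely on $\{X\in\mathcal D\}$.

**Definition 1.** A protocol *exposes all sites but one, down to dimensions $d_1,\dots,d_K$*, on an event $\mathcal A$, if there are sets $E_k(\tau)\subset\mathbb R^{n_kq}$, depending measurably on the transcript, such that:

- each $E_k(\tau)$ is a countable union of real-analytic manifolds of dimension at most $d_k$;
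- almost surely on $\mathcal A$, we have $X_k\in E_k(\tau)$ for at least $K-1$ values of $k$.

If $d_k<n_kq$, any such set fixed in advance has probability zero of containing $X_k$. An exposed site has therefore disclosed $n_kq-d_k$ real degrees of freedom. One exceptional site must be allowed, since the others could send it their data and let it announce the answer.

The favorable case is a *summary protocol*. In each round the coordinator names some parameter values, which are analytic functions of the earlier pooled replies. Every site returns specified components of $F_k$ at those values. The pooled replies form a vector $S\in\mathbb R^m$ with

$$S_i=\mathbb P_nf_i(\cdot;S).$$

Here $f_i$ is a component of $\psi$ at a parameter value that depends only on replies from earlier rounds. Write $f=(f_1,\dots,f_m)^T$.

**Definition 2.** A data set $X\in\mathcal D$ is *$N$-reducible* if there is a summary protocol with at most $p$ rounds and $m\le(N-1)p(p+1)/2$, together with an analytic map $\Gamma$ and matrices $B(S)$, such that $\Gamma(S(X))=\hat\theta(X)$ and

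$$\psi(w,\Gamma(S))=B(S)\{f(w;S)-S\}\tag{2.2}$$

for all records $w$ and all $S$ in a neighborhood of $S(X)$.

Identity (2.2) does not involve the sample size. Averaging it shows that $\Gamma(S)$ solves (2.1) for every data set, of any size, whose summaries lie in that neighborhood. Each site sends only $m$ numbers.

### 2.3. Theoretical properties

**Theorem 1.** *Assume Conditions* (C1)–(C3), *and let $N\ge1$ be an integer with $Np(p+1)\le n_{\min}$.*

*(a) Every terminating protocol that is exact for $\hat\theta$ exposes all sites but one, down to dimensions $n_kq-N$, on the event that $X\in\mathcal D$ is not $N$-reducible.*

*(b) Suppose that the differential of $X\mapsto\hat\theta$ has rank $p$ almost everywhere on $\mathcal D$. Suppose also that, for some $\theta^1,\dots,\theta^N$, the constant function and the $Np$ components of $\psi(\cdot,\theta^1),\dots,\psi(\cdot,\theta^N)$ are linearly independent. Then the same exposure holds on all of $\{X\in\mathcal D\}$, even if the protocol is exact for only one coordinate of $\hat\theta$.*

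**Remark 1.** Take $N=\lfloor n_{\min}/\{p(p+1)\}\rfloor$. Then either the equation locally has the structure (2.2), and a fixed set of summaries serves at every sample size, or disclosure is linear in $n_{\min}$. Randomization, irregular coding and additional rounds do not create an intermediate case.

**Remark 2.** Private channels do not remove the obstruction against coalitions. As in Chor and Kushilevitz (1991), split the participants into two groups, each holding data. If no correlated secret randomness is supplied in advance, the messages between the groups, with the output appended, form a two-site protocol. Our theorems then apply to the two groups.

## 3. Terminating Protocols for EL and Regression

### 3.1. Nearly complete disclosure

To test a fixed parameter value by EL, let $Z_{ki}\in\mathbb R^q$ be the moment function of subject $i$ at site $k$, evaluated at that value. We regard the $Z_{ki}$ as the records. When the origin is interior to their convex hull, the EL ratio statistic is

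$$\Lambda=2\max_t\sum_{k,i}\log(1-t^TZ_{ki}).\tag{3.1}$$

The maximizer $\hat t$ solves (2.1) with $\psi(z,t)=z/(1-t^Tz)$.

For logistic or Poisson regression, let $W_{ki}\in\mathbb R^q$ be the covariates and $x_{ki}=(1,W_{ki}^T)^T$. The maximum likelihood estimator, which is also the just-identified EL estimator, solves

$$\sum_{k,i}x_{ki}\{Y_{ki}-\mu(x_{ki}^T\theta)\}=0,\qquad \mu(\eta)=\frac{e^\eta}{1+e^\eta}\ \text{ or }\ \mu(\eta)=e^\eta.\tag{3.2}$$

**Theorem 2.** *(a) Suppose that the $Z_{ki}$ satisfy* (C1). *Every terminating protocol that is exact for $\Lambda$, or for one coordinate of $\hat t$, exposes all sites but one down to dimension $q^2(q-1)$, on the event that the origin is interior to the convex hull.*

*(b) Suppose that the sites are independent, that* (C1) *holds for the covariates given the outcomes, and that $n_{\min}\ge q+3$. Every terminating protocol that is exact for one coordinate of the solution of* (3.2) *exposes the covariates of all sites but one down to dimension $q^2$, on the event that the solution exists and the outcomes are not all equal.*

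These dimensions do not depend on the site sizes. The proportion of degrees of freedom disclosed at an exposed site therefore tends to one as the site grows.

### 3.2. Reconstruction in the scalar case

Confinement to countably many manifolds does not by itself identify a record. For one unknown we can prove identification, and we can allow numerical error.

**Theorem 3.** *(a) Assume* (C1)–(C3) *with $p=1$ and $P(X\in\mathcal D)=1$. Suppose that, for each $k$, the differential of $\hat\theta$ in $X_k$ is nonzero almost everywhere. For every terminating exact protocol, almost surely, the conditional law of the function $F_k$ given the transcript is a point mass for at least $K-1$ sites.*

*(b) Consider* (3.1) *with $q=1$ and $K=2$, under* (C1). *Suppose that $|Z_{ki}|\le1$ and $|\hat t|\le1/2$ almost surely, and that $\hat t$ has a conditional density bounded by $M$ given either site's data. There is a constant $C=C(n,M)$ with the following property. Let a protocol with $r$ messages return $\tilde t$ satisfying $P(|\tilde t-\hat t|>\varepsilon)\le\beta$, where*

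$$\varepsilon\le\delta^{C^r},\qquad 0<\delta\le1/2.$$

*Then each site can form at most $r$ guesses of the other's sorted data such that, with probability at least $1-3\beta-2nr\delta$, some guess by one of the sites is within $\delta$ of the truth in every entry.*

For the EL multiplier, the poles of $F_k$ are the numbers $1/Z_{ki}$, so part (a) recovers every moment value at $K-1$ sites. In part (b), for fixed $n$ and $M$ and small $\varepsilon$, one may take $\delta=1/\log(1/\varepsilon)$ whenever $r\le c\log\log(1/\varepsilon)$, where $c=c(n,M)>0$.

## 4. A Nonterminating Protocol

We now turn to scenario (b). Decaying noise has been used for exact private averaging (Mo and Murray (2017)), and noisy Newton steps for private estimation (Avella-Medina, Bradshaw and Loh (2023)). We combine these ideas. The noise decays quickly enough for convergence, but slowly enough to mask the nonlinear part of each $F_k$.

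**Algorithm 1.** Fix a public starting value $\theta^{(0)}$ and a radius $R_0<1$. For $j=0,1,\dots$:

1. Site $k$ sends $y_k=F_k(\theta^{(j)})+R_j^{5/3}U$ and $A_k=\nabla F_k(\theta^{(j)})+R_j^{2/3}U'$. The entries of $U$ and $U'$ are fresh independent uniform variables on $[-1,1]$.
2. The coordinator forms $y=\sum_k(n_k/n)y_k$ and $A=\sum_k(n_k/n)A_k$.
3. It sets $\theta^{(j+1)}=\theta^{(j)}-A^{-1}y$ and $R_{j+1}=R_j^{3/2}$.

**Theorem 4.** *Fix the data. Suppose that each $F_k$ has second derivatives bounded by $M$ within distance $R_0$ of $\hat\theta$, and that the inverse Jacobian of* (2.1) *at $\hat\theta$ has norm at most $M$. There are positive constants $c$ and $C$, depending only on $(M,p,K)$, such that the following hold when $\|\theta^{(0)}-\hat\theta\|\le R_0\le c$.*

*(a) For every $j$, $\|\theta^{(j)}-\hat\theta\|\le R_0^{(3/2)^j}$.*

*(b) The law of the entire infinite transcript is within total variation distance $CR_0^{1/3}$ of a law that depends on the data only through $\hat\theta$ and $\{F_k(\hat\theta),\nabla F_k(\hat\theta)\}_{k\le K}$.*

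Up to this total variation error, each site discloses at most $p+p^2$ numbers besides the estimator. Accuracy $\varepsilon$ is reached in $O(\log\log(1/\varepsilon))$ rounds, which matches the order of the threshold in Theorem 3(b).

## 5. Examples

**Example 1. (Two-step estimation).** Let $\psi(w,\theta)=(w-\theta_1,\ h(w,\theta_1)-\theta_2)^T$, with $h$ analytic. The first round gives $S_1=\mathbb P_nw$, and the second gives $S_2=\mathbb P_nh(\cdot,S_1)$. Identity (2.2) holds with $\Gamma(S)=S$ and $B=I$, however complicated $h$ is.

**Example 2. (Auxiliary information).** Let $W=(U,Z)\in\mathbb R\times\mathbb R^{q-1}$ be continuously distributed, with $q\ge2$ and $EZ=0$ known. The EL estimator of $\alpha=EU$ solves (2.1) with

$$\psi(w,\alpha,t)=\frac{(u-\alpha,\ z^T)^T}{1-t^Tz}.$$

The matrix $\partial\psi/\partial w$ has determinant $(1-t^Tz)^{-q-1}\ne0$, which gives the rank condition of Theorem 1(b).

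Take distinct nonzero $t^1,\dots,t^N$. In any linear relation among the corresponding functions and the constant, the numerator over $1-(t^a)^Tz$ must vanish on the hyperplane $(t^a)^Tz=1$. That hyperplane leaves $u$ unrestricted and misses $z=0$, so the numerator is zero.

Countably many domains of the form (C2) cover the data sets whose $Z$ values contain the origin in the interior of their convex hull. On that event, exact computation of $\hat\alpha$ alone discloses at least $\lfloor n_{\min}/\{q(q+1)\}\rfloor$ degrees of freedom at all sites but one.

**Example 3. (Logistic regression).** A hospital with 400 patients and eight continuous covariates holds 3,200 covariate values. By Theorem 2(b), exact terminating computation of a single pooled coefficient leaves at most 64 degrees of freedom hidden at every such hospital but one.

**Example 4. (Noise-free iteration).** Consider the multiplier update in Algorithm 1 of Zhou, She and Song (2023), with a scalar moment and the parameter held fixed. Its first-order condition gives the coordinator the value of $F_k$ at each local iterate. The difference of two candidates for $F_k$ has a numerator of degree at most $2n_k-1$. Hence $2n_k$ distinct exact iterates determine all moment values at site $k$.

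## 6. Discussion

In the models of Theorem 2, exactness and termination together force nearly complete disclosure at all sites but one. Theorem 1 identifies the local structure that allows other estimating equations to avoid disclosure of linear order. Theorem 4 shows what can be gained by giving up termination.

The results have several limits. They concern what a transcript determines, and they supply no fast reconstruction algorithm. They do not cover cryptographic computation on rounded data. Theorems 1 and 2 require exact equality and do not rule out private methods accurate to statistical precision. Identification is proved only for one unknown, and the finite-precision statement only for the scalar EL multiplier. In Theorem 4, any disclosure incurred in finding the starting value is additional.

Two questions remain open. One is a finite-precision form of Theorem 2. The other is whether a nonterminating exact protocol must reveal the local Jacobians.

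## Appendix: Conditions

**(C1)** The pairs $(X_k,\xi_k)$ are independent over $k$, where $\xi_k$ collects any other private variables of site $k$. They are independent of the public randomness. Each $X_k$ has a Lebesgue density.

**(C2)** The function $\psi$ is real-analytic on $\mathcal W\times\Omega$, where $\mathcal W\subset\mathbb R^q$ and $\Omega\subset\mathbb R^p$ are connected open sets.

**(C3)** The set $\mathcal D\subset\mathcal W^n$ is open, and $\hat\theta:\mathcal D\to\Omega$ is a continuous solution of (2.1) at which the Jacobian in $\theta$ is nonsingular.

By the implicit function theorem, $\hat\theta$ is analytic. Records within a site need not be independent, and no model need be correctly specified.

## Supplementary Material: Proofs

Write $X_{-k}$ for the data outside site $k$, and $\mathrm d_k$ for the differential in $X_k$. Let $\tau_j$ be the transcript after $j$ messages, with empty messages after termination. Let $\pi_k^j$ be the law of $X_k$ given $\tau_j$.

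Conditioning independent variables on a function of one of them preserves independence and leaves the laws of the others unchanged. By induction, the sites are independent given $\tau_j$, and $\pi_k^j=\pi_k^{j-1}$ unless site $k$ sends message $j$.

We also use two standard facts. A nonzero analytic function on a connected open set has a null zero set. The preimage of a null set under a submersion is null.

### S1. The main lemma

We first attach tangent spaces to the conditional laws, which may be highly irregular.

A *patch* is a graph over an open cube in some of the coordinates, given by a power series that converges on a larger cube. Every analytic manifold is a countable union of patches. For each $d$, choose a sequence of patches of dimension at most $d$ whose union has maximal $\pi_k^j$-measure. The maximum is attained, because countably many sequences can be merged.

Patches are coded by a standard Borel space in which membership is a Borel relation. The choice can therefore be made measurably in $\tau_j$ outside a null set, by Jankov–von Neumann selection and the universal measurability of analytic sets (Kechris (1995), Theorems 18.1 and 21.10). Keep the previous choice when site $k$ is silent.

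Take the least $d$ whose union contains $X_k$. Let $M_k^j$ be the first patch of that sequence containing $X_k$, and let $T_k^j$ be its tangent space at $X_k$.

By maximality, $X_k$ almost surely avoids all manifolds of dimension below $\dim T_k^j$ in any countable family determined by $(\tau_j,X_{-k})$. This gives two properties.

**(P1)** Almost surely, $\dim T_k^j$ is nonincreasing in $j$. Also $T_k^0=\mathbb R^{n_kq}$, by (C1).

**(P2)** Let an analytic matrix function on an open part of each patch be determined by $(\tau_j,X_{-k})$. Almost surely, if it is defined at $X_k$, its rank is constant near $X_k$ in $M_k^j$.

To prove (P2), consider a minor $h$. Suppose that $h$ vanishes at a point but not on a neighborhood of it in the patch. Then some derivative $\partial^\alpha h$ vanishes there and has nonzero gradient. Such points lie in countably many hypersurfaces of the patch, which $X_k$ avoids. Thus minors that vanish at $X_k$ vanish nearby, and the others stay nonzero by continuity.

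Now let $\mathcal O$ be an open set of data. Let $S:\mathcal O\to\mathbb R^m$, $u:\mathcal O\to\mathbb R^e$ and $G:\mathcal O\to\mathbb R$ be analytic, with $m\ge0$ and $e\ge1$.

A subspace $T\subset\mathbb R^{n_kq}$ is *free at $X$* if $\mathrm d_ku$ maps $T\cap\ker\mathrm d_kS$ onto $\mathbb R^e$. Equivalently, on $T$, the rank of $\mathrm d_k(S,u)$ exceeds that of $\mathrm d_kS$ by $e$.

A *sweep of $X$ by site $l$* is a subset of $\mathcal O$ whose points differ from $X$ only at site $l$, on which $S=S(X)$, and whose image under $u$ contains a neighborhood of $u(X)$.

**Lemma 1.** *Suppose that the following hold for almost every $X\in\mathcal O$ and all $k\ne l$.*

*(i) The space $\mathbb R^{n_kq}$ is free at $X$.*

*(ii) If $T\subset\mathbb R^{n_kq}$ has dimension greater than $d_k$, then every sweep of $X$ by site $l$ contains a point where $T$ is free, and a point where $\mathrm d_kG$ is nonzero on $T$.*

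*Then every terminating protocol whose output equals $G$ almost surely on $\{X\in\mathcal O\}$ exposes all sites but one, down to dimensions $d_k$, on that event.*

*Proof.* We first show that, almost surely on $\{X\in\mathcal O\}$,

$$T_l^j\text{ free and }\dim T_k^j>d_k\quad\Longrightarrow\quad T_k^j\text{ free and }\mathrm d_kG|_{T_k^j}\ne0.\tag{S.1}$$

Condition on $(\tau_j,X_{-l})$, which fixes $T_k^j$. By (P2), there is a neighborhood of $X_l$ in $M_l^j$ on which the following ranks are constant:

- the ranks of $S$ and $(S,u)$ as maps on $M_l^j$;
- the ranks of $\mathrm d_kS$, $\mathrm d_k(S,u)$ and $\mathrm d_kG$ on $T_k^j$.

The level set of $S$ through $X_l$ in this neighborhood is a manifold. If $T_l^j$ is free, then $u$ is a submersion on that level set, which is therefore a sweep. Apply (ii). Constancy of the ranks transfers both conclusions to $X$, proving (S.1).

Fix two sites. As long as their tangent spaces both have dimensions above their thresholds, both spaces are free. For $j=0$, this is (i). At step $j$, at least one of the two sites is silent. Its tangent space is unchanged, and is free by (P1) and induction. Then (S.1) makes the other space free. Another application of (S.1) shows that the differential of $G$ is nonzero on both.

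Suppose the protocol has stopped by step $j$. Given $(\tau_j,X_{-k})$, the difference between $G$ and the output is an analytic function that vanishes at $X_k$. By (P2), it vanishes near $X_k$ in $M_k^j$, so $\mathrm d_kG$ is zero on $T_k^j$.

Hence no two sites are both above their thresholds at termination. Take $E_k(\tau)$ to be the union, over all $j$, of the selected patches of dimension at most $d_k$. ∎

### S2. Proof of Theorem 1

For a function $h(w;v)$, its *frozen differential* at site $k$ is $\mathrm d_k\mathbb P_nh(\cdot;v)$, computed with $v$ held fixed.

**Lemma 2.** *Let $v:\mathcal O\to\mathbb R^a$ be an analytic submersion, where $\mathcal O\subset\mathcal W^n$ is open. Let $h_1,\dots,h_b$ be analytic in $(w,v)$, and let $n_k\ge a+b$. For almost every $X\in\mathcal O$, if $1,h_1,\dots,h_b$ are linearly independent on $\mathcal W$ at $v=v(X)$, then the frozen differentials of the $h_i$ at site $k$ are linearly independent.*

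*Proof.* Fix a value of $v$ at which the functions are independent. No nontrivial combination of the $h_i$ has an identically zero gradient. Choosing points one at a time, we find $w_1,\dots,w_b$ for which the matrix of gradients $\{\nabla h_i(w_j;v)\}$ has rank $b$. By analyticity, almost every $b$-tuple has this property.

Near any $X$, the differential of $v$ has full rank in the coordinates of at most $a$ records. Choose $b$ other records at site $k$. The map to $v$ and these $b$ records is a submersion. The exceptional set in its range is null by Fubini's theorem, so its preimage is null. ∎

*Stages.* A *stage* is an open set $\mathcal O\subset\mathcal D$, a summary protocol $S\in\mathbb R^m$ on it, and a subvector $u\in\mathbb R^e$ of $\hat\theta$, such that

$$(S,u)\text{ is a submersion},\qquad \hat\theta=\gamma(S,u)\text{ with }\gamma\text{ analytic}.$$

By the constant rank theorem, almost every point of $\mathcal D$ lies in a stage with $m=0$ and $e\le p$. Below we discard null sets and pass to smaller neighborhoods. Countably many neighborhoods suffice each time.

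Since $f_i$ depends only on earlier replies, $\mathrm d_kS$ is obtained from the frozen differentials of the $f_i$ by an invertible triangular transformation. Thus $\ker\mathrm d_kS$ is their common kernel, and it depends only on $(X_k,S)$. The same relation for the full differential shows that $1,f_1,\dots,f_m$ are independent at every $S\in S(\mathcal O)$.

Suppose $e\ge1$. The matrix $\partial_u\gamma$ has rank $e$, and the Jacobian of (2.1) is nonsingular. We can therefore select $e$ components $\bar\psi(w;S,u)$ of $\psi(w,\gamma(S,u))$ such that

$$J=\partial_u\mathbb P_n\bar\psi(\cdot;S,u)$$

is nonsingular at $(S(X),u(X))$. Shrink $\mathcal O$ so that this holds throughout, and so that $(S,u)$ ranges within a product of balls on which all these functions are defined.

Call $\nu\ge0$ *admissible* if, for some $S,u^1,\dots,u^\nu$ in these balls, the components of

$$1,\quad f(\cdot;S),\quad\bar\psi(\cdot;S,u^1),\ \dots,\ \bar\psi(\cdot;S,u^\nu)\tag{S.2}$$

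are linearly independent. Zero is admissible.

The construction below lowers $e$ at each round and adds at most $(N-1)e$ summaries. Consequently $m+Ne\le Np(p+1)/2$ throughout, and $m\le(N-1)p(p+1)/2$. These bounds give the sample sizes needed in every use of Lemma 2.

*Case A: $e\ge1$ and $N$ is not admissible.* Let $\nu<N$ be the largest admissible number. Fix $u^1,\dots,u^\nu$ for which (S.2) is independent for some $S$, and hence for almost every $S$.

Add a round that queries the points $\gamma(S,u^a)$. Denote the enlarged lists by $f^+$ and $S^+$. By Lemma 2, $S^+$ is a submersion near almost every $X$.

By maximality of $\nu$, the family $1,f^+,\bar\psi(\cdot;S,u)$ is dependent for every $(S,u)$. It has its maximal rank at almost every $(S,u)$. Near such a point, choose a basis from the family and evaluation points at which its matrix is nonsingular. Cramer's rule gives a nontrivial relation with analytic coefficients,

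$$\lambda(S,u)^T\bar\psi(w;S,u)=b_0(S,u)+b_1(S,u)^Tf^+(w;S)\qquad(w\in\mathcal W).$$

Here $\lambda\ne0$ wherever $1,f^+$ are independent. Averaging over the records gives, for all $u$ near $u(X)$,

$$\lambda(S,u)^T\mathbb P_n\bar\psi(\cdot;S,u)=b_0(S,u)+b_1(S,u)^TS^+=:b(S^+,u).$$

At $u=u(X)$, this function is zero and its gradient in $u$ is $\lambda^TJ\ne0$. Differentiating the identity $b(S^+(X),u(X))=0$ shows that

$$\operatorname{rank}\mathrm d(S^+,u)\le\operatorname{rank}\mathrm dS^++e-1.$$

Near almost every $X$, the constant rank theorem now gives a new stage with summaries $S^+$ and a strictly shorter subvector of $u$. Thus Case A occurs at most $p$ times in succession.

*Case B: $e\ge1$ and $N$ is admissible.* We apply Lemma 1, with $G$ any coordinate of $u$ and $d_k=n_kq-N$.

Let $L(u)$ be the frozen differential of $\bar\psi(\cdot;S,u)$ at site $k$. It depends only on $(X_k,S,u)$. On $\ker\mathrm d_kS$, implicit differentiation gives $\mathrm d_ku=-J^{-1}L(u)$. Thus $T$ is free exactly when $L(u)$ maps $T\cap\ker\mathrm d_kS$ onto $\mathbb R^e$.

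Since $1$ is admissible, the family $1,f,\bar\psi(\cdot;S,u)$ is independent for almost every $(S,u)$. Lemma 2 with $v=(S,u)$ gives (i).

Lemma 2 with $v=S$ shows that, for almost every $X$, the map

$$(L(u^1),\dots,L(u^N)):\ker\mathrm d_kS\to\mathbb R^{Ne}\tag{S.3}$$

is onto for some tuple $(u^1,\dots,u^N)$. By analyticity it is onto for almost every tuple. Given a sweep by another site, choose such a tuple among the values of $u$ on the sweep. Both $X_k$ and $S$ are constant there.

Let $T$ have codimension less than $N$. The image of $T\cap\ker\mathrm d_kS$ under (S.3) then has codimension less than $N$. If $T$ were free nowhere on the sweep, this image would lie in a product of $N$ proper subspaces, which has codimension at least $N$. So $T$ is free at some point of the sweep, and $\mathrm d_kG$ is nonzero on $T$ there. This proves (ii), and Lemma 1 gives the exposure on $\mathcal O$.

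*Case C: $e=0$.* Write $\hat\theta=\Gamma(S)$. Differentiate $\mathbb P_n\psi(\cdot,\Gamma(S))=0$ along $\ker\mathrm d_kS$. The frozen differential of each component $\psi_i(\cdot,\Gamma(S))$ is then a combination of those of $f$.

By Lemma 2, the family $1,f,\psi_i(\cdot,\Gamma(S))$ is dependent at $S=S(X)$ for almost every $X$. Dependence is a closed condition, so this holds throughout $S(\mathcal O)$. Since $1,f$ are independent,

$$\psi(w,\Gamma(S))=b_0(S)+B(S)f(w;S).$$

Averaging gives $b_0(S)=-B(S)S$, which is (2.2). Every point of $\mathcal O$ is therefore $N$-reducible.

Almost every point of $\mathcal D$ reaches Case B or Case C. Taking countable unions of the sets $E_k(\tau)$ proves part (a).

For part (b), the initial stages have $m=0$ and $u=\hat\theta$. Since $\Omega$ is connected, the assumed independence holds for almost every $N$-tuple. Every initial stage is thus in Case B, where $G$ may be any coordinate of $\hat\theta$. ∎

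### S3. Proof of Theorem 2

We apply Lemma 1 with no $S$, and with $u$ equal to the root. For $\delta=(\delta_1,\dots,\delta_{n_k})$, let $D_\delta$ be the derivative of $n_kF_k$ when the records move in direction $\delta$. A subspace $T$ is free exactly when the vectors $D_\delta$, $\delta\in T$, evaluated at the root, span the parameter space.

For the freeness assertion in (ii), it therefore suffices to find directions in $T$ whose determinant is not identically zero as a function of the parameter. When $G$ is a coordinate of the root, the other assertion in (ii) follows from freeness.

If $\dim T>(L-1)q$, there are directions $\delta^1,\dots,\delta^L\in T$ and distinct records $i_1,\dots,i_L$ such that

$$e_a:=\delta^a_{i_a}\ne0,\qquad\delta^a_{i_b}=0\quad(b<a).\tag{S.4}$$

Indeed, choose a nonzero direction and a record that it moves. Restrict to directions that fix this record, losing at most $q$ dimensions, and repeat.

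*Proof of (a).* Put $\ell_i(t)=1-t^TZ_i$. Then

$$D_\delta(t)=\sum_i\left\{\frac{\delta_i}{\ell_i}+\frac{Z_i\,t^T\delta_i}{\ell_i^2}\right\}.$$

The linear map for a single record has determinant $\ell_i^{-q-1}\ne0$, which gives (i). For almost all data, any $q$ of the $Z_i$ are linearly independent, and no affine hyperplane contains more than $q$ of them.

Let $\dim T>q^2(q-1)$, and use (S.4) with $L=q(q-1)+1$. Write $Z_a$ for $Z_{i_a}$. We select $q$ indices such that every selected $a$ satisfies

$$e_a\notin V_a:=\operatorname{span}\{Z_b-Z_a:\ b<a,\ b\text{ selected}\}.\tag{S.5}$$

Scan downward from $L$, selecting an index whenever doing so preserves (S.5). Suppose that fewer than $q$ indices are selected.

If $b$ is rejected because of $a$, then $Z_b\in Z_a+V_a+\mathbb Re_a$, where we may take the final value of $V_a$. This affine space has dimension at most $q-1$ and contains $Z_a$. Hence $a$ causes at most $q-1$ rejections. It follows that $L\le(q-1)+(q-1)^2=q(q-1)$, a contradiction.

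Relabel the selected indices $1,\dots,q$ in increasing order. Let $H_a=\{t:\ell_1=\dots=\ell_a=0\}$, with $H_0=\mathbb R^q$. No other $\ell_i$ vanishes identically on $H_a$. A linear form $t^Te$ vanishes on $H_a$ only if $e\in V_a$, so $t^Te_a$ does not vanish identically there. By (S.4), the function

$$\Delta_a=\det(Z_1,\dots,Z_a,D_{\delta^{a+1}},\dots,D_{\delta^q})$$

is a well-defined rational function on $H_a$.

Suppose that $\Delta_{a-1}\equiv0$ on $H_{a-1}$. Multiplying by $\ell_a^2$ and restricting to $H_a$ gives $(t^Te_a)\Delta_a\equiv0$, so $\Delta_a\equiv0$ on $H_a$. But $\Delta_q=\det(Z_1,\dots,Z_q)\ne0$. Hence $\Delta_0\not\equiv0$, as required.

It remains to treat $G=\Lambda$. The first-order condition gives

$$\mathrm d_k\Lambda(\delta)=-2\sum_i\frac{\hat t^T\delta_i}{\ell_i(\hat t)}.$$

If $\delta_i\ne0$, the right side, as a function of $\hat t$, has a pole along $\ell_i=0$. It therefore cannot vanish throughout a sweep. This completes (ii).

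*Proof of (b).* Condition on all outcomes. They take countably many values, so we may afterwards unite the resulting sets $E_k$.

Write $\theta=(\alpha,\beta)$, $p=q+1$, $\eta_i=x_i^T\theta$ and $\mu_i=\mu(\eta_i)$. We have $\mu'=V(\mu)$, where $V(\mu)=\mu(1-\mu)$ or $V(\mu)=\mu$. Then

$$D_\delta(\theta)=\sum_i\left\{\binom{0}{\delta_i}(Y_i-\mu_i)-x_iV(\mu_i)\,\beta^T\delta_i\right\}.$$

For almost all data, any $p$ of the $x_i$ are linearly independent, and all the $x_i$ are linearly independent over $\mathbb Q$. Distinct exponentials $e^{c^T\theta}$ are linearly independent over the polynomials. Therefore the functions $\theta_1,\dots,\theta_p,\mu_1,\dots,\mu_{n_k}$ are algebraically independent.

Let $\dim T>q^2$, and use (S.4) with $L=p$. The determinant of $D_{\delta^1},\dots,D_{\delta^p}$ is a polynomial in these algebraically independent functions. In this polynomial, set $\mu_i=0$ for $i\notin\{i_1,\dots,i_p\}$. By (S.4), the part of degree $p$ in $\theta$ becomes

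$$\pm\det(x_{i_1},\dots,x_{i_p})\prod_{a=1}^pV(\mu_{i_a})\,\beta^Te_a\not\equiv0.$$

This proves (ii).

For (i), note that $\hat\beta=0$ implies $\sum_{k,i}W_{ki}(Y_{ki}-\bar Y)=0$. This is a null event when the outcomes are not all equal.

Suppose then that $\beta\ne0$, and that a nonzero vector $\lambda=(\lambda_0,\lambda_1)$ annihilates every $D_\delta(\theta)$. For all $i$,

$$(Y_i-\mu_i)\lambda_1=V(\mu_i)(\lambda^Tx_i)\beta.$$

Some $\lambda^Tx_i$ is nonzero, so $\lambda_1$ is a nonzero multiple of $\beta$. Rescale so that $\lambda_1=\beta$. We obtain

$$\frac{Y_i-\mu(\eta_i)}{\mu'(\eta_i)}-\eta_i=\lambda_0-\alpha\qquad(i=1,\dots,n_k).$$

For both links, the left side has a strictly negative derivative in $\eta_i$. Since $\beta\ne0$, these equations define a manifold of dimension $n_kq+q+2-n_k<n_kq$ in the variables $(X_k,\alpha,\beta,\lambda_0)$. Its projection to $X_k$ is null. This proves (i). ∎

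### S4. Proof of Theorem 3

*Proof of (a).* Let $A_k^j$ be the event that the realized $\hat\theta$ is an atom of its conditional law given $(\tau_j,X_{-k})$. This event has probability zero at $j=0$, holds at termination, and can change only when site $k$ speaks. The first times $j_k$ at which these events hold are therefore finite and distinct.

We show that $F_k$ is determined whenever $j_k<j_l$ for some $l$. Fix $j$, and draw $X_k'$ from $\pi_k^j$, independently of everything else given $\tau_j$. Let $F_k'$ be its estimating function, and let $\hat\theta'$ be the root after substituting $X_k'$ for $X_k$.

On the event $B=\{F_k'\not\equiv F_k,\ \hat\theta'=\hat\theta\}$, the root is a zero of the nonzero analytic function $F_k-F_k'$. It thus belongs to a countable set determined by $(X_k,X_k')$. Given $(\tau_j,X_{-l})$, the draw $X_k'$ is independent of $\hat\theta$. Hence $P(B\setminus A_l^j)=0$.

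On $A_k^j$, the law of $X_k$ given $(\tau_j,X_{-k},\hat\theta)$ is $\pi_k^j$ conditioned on the data that give the same root, a set of positive mass. On $A_k^j\setminus A_l^j$, almost all of those data have the same function $F_k$.

The conditional law of $F_k$ is then a point mass. It remains one given $(\tau,X_{-k})$, because $\tau$ determines $\hat\theta$. By conditional independence, this is also its law given $\tau$. Taking $j=j_k$ covers every site except the one with the largest $j_k$.

*Proof of (b).* Constants depend only on $(n,M)$. Call two data sets at a site *far apart* if their sorted entries differ by more than $\delta$ somewhere.

*Step 1: a covering bound.* Write $F_k-F_k'=P/Q$, where $Q(t)=\prod_i(1-tZ_i)(1-tZ_i')$ and $\deg P<2n$. The Taylor coefficients of $n_kF_k$ at zero are the power sums of the $Z_i$.

If all coefficients of $P$ are at most $\zeta$ in modulus, the first $n_k$ power sums of the two data sets differ by $O(\zeta)$. By Newton's identities, so do the coefficients of the monic polynomials having these data as roots. Bounded roots of a monic polynomial of degree $n_k$ are Hölder continuous of order $1/n_k$ in its coefficients, after matching (Ostrowski (1973), Appendix A). For data that are far apart, $P$ therefore has a coefficient of modulus at least $c\delta^n$.

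Let $0<\eta\le1$. If $|t|\le1/2$ and $t$ is at distance at least $\eta/2$ from the real part of every root $z$ of $P$, then $|t-z|\ge c\eta(1+|z|)$ for each root. Factoring $P$ gives

$$|F_k(t)-F_k'(t)|\ge c_1\delta^n\eta^{2n}\tag{S.6}$$

on $[-1/2,1/2]$, outside at most $2n$ intervals of length $\eta$.

*Step 2: the first informative message.* Put

$$m_j=\tfrac12\delta^{r-j},\qquad\eta_0=\frac{\delta^r}{8M},\qquad\eta_j=c_2\delta^n\eta_{j-1}^{2n},$$

with $c_2$ sufficiently small. For $C$ large, the assumption on $\varepsilon$ gives $2\varepsilon\le\eta_r$. For $\{k,l\}=\{1,2\}$, let $\hat t(x,X_l)$ be the root when site $k$ holds $x$, and define

$$a_k^j=\pi_k^j\{x:|\hat t(x,X_l)-\hat t|\le\eta_j\}.$$

Initially $a_k^0\le2M\eta_0<m_0$. By Markov's inequality, the conditional error probability given $(\tau,X_2)$ exceeds $1/2$ with probability at most $2\beta$. Thus, with probability at least $1-3\beta$, both $|\tilde t-\hat t|\le\varepsilon$ and $a_1^r\ge m_r$ hold.

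On that event there is a first $j\ge1$ at which $a_k^j\ge m_j$ for some $k$. This site must be the speaker, because for the listener $l$ we have $a_l^j\le a_l^{j-1}<m_{j-1}$.

*Step 3: the guesses.* For each $j$, the listener draws a guess from the speaker's law $\pi_k^j$, conditioned on $|\hat t(x,X_l)-\tilde t|\le2\eta_j$. If this set has mass zero, it guesses arbitrarily.

At the index found in Step 2, the conditioning set has mass at least $m_j$. Its members have roots within $3\eta_j$ of $\hat t$. Since the estimating functions have bounded derivatives on $[-1/2,1/2]$, they satisfy $|F_k(\hat t)-F_k'(\hat t)|\le C_1\eta_j$.

The probability that $j$ is this index and its guess is far from $X_k$ is therefore at most

$$m_j^{-1}P\bigl(X_k'\text{ far from }X_k,\ |F_k(\hat t)-F_k'(\hat t)|\le C_1\eta_j,\ a_l^{j-1}<m_{j-1}\bigr),$$

where $X_k'$ is an unconditioned draw from $\pi_k^j$.

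Given $(\tau_j,X_k,X_k')$, inequality (S.6) with $C_1c_2<c_1$ confines $\hat t$ to $2n$ intervals of length $\eta_{j-1}$. The conditional law of $X_l$ is $\pi_l^{j-1}$. Any such interval containing a value of $\hat t$ for which $a_l^{j-1}<m_{j-1}$ thus has conditional probability below $m_{j-1}$.

The displayed quantity is consequently at most $2nm_{j-1}/m_j=2n\delta$. Summing over $j$ completes the proof. ∎

### S5. Proof of Theorem 4

Suppose that $\|\theta^{(j)}-\hat\theta\|\le R_j$. Then $A$ is within $CR_j^{2/3}$ of the Jacobian at $\hat\theta$, so $\|A^{-1}\|\le2M$ when $c$ is small. Taylor's theorem gives

$$\|\theta^{(j+1)}-\hat\theta\|=\bigl\|A^{-1}\{A(\theta^{(j)}-\hat\theta)-y\}\bigr\|\le CR_j^{5/3}\le R_j^{3/2}.$$

Part (a) follows by induction.

For (b), run the same algorithm with each $F_k(\theta)$ replaced by

$$F_k(\hat\theta)+\nabla F_k(\hat\theta)(\theta-\hat\theta).$$

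This run depends on the data only through the stated quantities. Given a common history, the centers of $y_k$ in the two runs differ by $O(R_j^2)$, and those of $A_k$ differ by $O(R_j)$. The noise half-widths are $R_j^{5/3}$ and $R_j^{2/3}$, respectively.

The messages of round $j$ can therefore be coupled to agree except with probability $CR_j^{1/3}$. Since $\sum_jR_j^{1/3}\le CR_0^{1/3}$, the two infinite transcripts agree except with probability $O(R_0^{1/3})$. ∎
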